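\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\usepackage[]{algorithm2e}

\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Sharp rates for hybrid proximal generalized conditional gradient methods and application to total variation parameter learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bredies, Chenchene and Hosseini proved the rate $o(k^{-1/3})$ for their hybrid proximal generalized conditional gradient method and conjectured the rate $o(k^{-1})$. We give a primal--dual variant that solves the same subproblem once per iteration. Under the same assumptions, it has the optimal rate $O(k^{-1})$ in every Hilbert space and the rate $o(k^{-1})$ in finite dimension. We also show that the method has to be changed. Already in the plane, $o(k^{-1/3})$ is sharp for the original method, so the conjecture is false, and the best rate that any choice of its step-sizes can guarantee is $o(k^{-1/2})$.
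\end{abstract}

\section{INTRODUCTION}

\noindent Let $H$ be a real Hilbert space and consider the problem
\begin{equation}\label{eq:problem}
\min_{u\in H}\ F(u):=f(u)+g(u),
\end{equation}
with $f$ and $g$ convex and $f$ smooth. Suppose that, for one fixed positive semidefinite operator $P$, we can compute an element of
\begin{equation}\label{eq:sub}
\mathcal S(s,y):=\arg\min_{v\in H}\ \langle s,v\rangle+g(v)+\tfrac12\|v-y\|_P^2,
\end{equation}
where $\|u\|_P^2:=\langle u,Pu\rangle$. For $P=0$ this is the subproblem of the generalized conditional gradient method \cite{BLM}, and for invertible $P$ it is that of forward--backward splitting \cite{LM}. Bredies, Chenchene and Hosseini \cite{BCH} observed that an intermediate $P$ can make \eqref{eq:sub} explicit when neither extreme is usable. Their Hybrid Proximal Generalized Conditional Gradient (HPGCG) method is
\begin{equation}\label{eq:hpgcg}
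v^k\in\mathcal S(\nabla f(u^k),u^k),\qquad u^{k+1}=u^k+\theta_k(v^k-u^k),
\end{equation}
with step-sizes $\theta_k\in[0,1]$ recalled in \eqref{eq:rule} below. They prove that the objective error is $o(k^{-1/3})$ \cite[Theorem 1]{BCH} and conjecture that it is $o(k^{-1})$ \cite[Remark 1]{BCH}.

For $P=0$, the order $k^{-1}$ is classical and optimal \cite{Jaggi,Lan,Pok2}. Conditional gradient steps are known to be faster under further conditions on the feasible set, the objective or the solution \cite{WKP,Pok1,Pok2}. In fixed dimension, cutting-plane methods are faster as well, but they store a matrix or a collection of cuts. Other combinations of proximal and conditional gradient steps \cite{Mu,Liu,HH} rely on a splitting of the nonsmooth part into blocks that are handled separately. This excludes coupled constraints such as those in \cite{BCH}. We know of no improvement of the rate $o(k^{-1/3})$ under the assumptions of \cite{BCH}.

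In this work, we keep these assumptions and the subproblem \eqref{eq:sub}, and we replace the gradient in \eqref{eq:hpgcg} by a slowly varying multiplier. The resulting method stores a fixed number of vectors. Its rate is $O(k^{-1})$ in general, and $o(k^{-1})$ on every finite-dimensional problem, with no growth, curvature or uniqueness condition. A multiplier of this kind was used by Asgari and Neely \cite{AN} for nonsmooth objectives on compact sets, and our first estimate follows the usual primal--dual pattern \cite{CP}. The step from $O(k^{-1})$ to $o(k^{-1})$ builds on an idea from herding, where accumulated errors stay bounded if the target lies in the relative interior of the feasible set \cite{BLO}. We use it on a face that the iterates approach only on average.

Section \ref{sec:method} contains the method and its rates (Theorems \ref{thm:O} and \ref{thm:o}). Section \ref{sec:sharp} disproves the conjecture for HPGCG itself and determines what other step-sizes can achieve (Theorems \ref{thm:lower} and \ref{thm:steps}). Section \ref{sec:tv} treats the total variation (TV) parameter learning problem of \cite{BCH}.

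\section{A PRIMAL--DUAL HYBRID METHOD AND ITS CONVERGENCE ANALYSIS}\label{sec:method}

Our standing assumptions are those of \cite{BCH}. The function $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, $L>0$. The function $g:H\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous, and $F$ is coercive. The operator $P$ is bounded, self-adjoint and positive semidefinite, and $g+\frac12\|\cdot\|_P^2$ is strongly coercive, i.e., it grows faster than any multiple of the norm. We write $r:=F-\min F$.

By strong coercivity, $\mathcal S(s,y)$ is nonempty, and the solutions and the optimal value of \eqref{eq:sub} stay bounded when $(s,y)$ ranges in a bounded set. Every $v\in\mathcal S(s,y)$ satisfies
\begin{equation}\label{eq:opt}
-s-P(v-y)\in\partial g(v).
\end{equation}
We also use the standard inequality \cite[Theorem 18.15]{BC}
\begin{equation}\label{eq:coco}
f(b)\ge f(a)+\langle\nabla f(a),b-a\rangle+\tfrac1{2L}\|\nabla f(b)-\nabla f(a)\|^2,\qquad a,b\in H.
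\end{equation}

\subsection{The algorithm}

Algorithm \ref{alg} treats \eqref{eq:problem} as the minimization of $f(z)+g(v)$ subject to $v=z$, with multiplier $s$. The auxiliary variable $x$ damps oscillations of $z$ and is needed only for Theorem \ref{thm:o}. The method runs in stages of doubling length. We do not display the dependence of the inner variables on the stage $n$.

\begin{algorithm}[ht]
\SetAlgoLined
\textbf{Initialize}: $u^0\in\Dom(g)$, $\tau=(L+\|P\|)^{-1}$\\
\For{$n=0,1,\dots$}{
$N=2^n$, \ $\sigma=4L/N$, \ $\gamma=\frac12N^{-2/3}$\\
$B_n=$ closed ball with center $u^0$ and radius $1+\lceil\max_{i\le n}\|u^i-u^0\|\rceil$\\
$x^0=y^0=u^n$, \ $s^0=\nabla f(u^n)$\\
\For{$j=0,\dots,N-1$}{
Pick any $v^j\in\mathcal S(s^j,y^j)$ and set $q^j=s^j+P(v^j-y^j)$\\
$z^j=\Proj_{B_n}\big(y^j-\tau(\nabla f(y^j)-q^j)\big)$\\
$s^{j+1}=s^j+\sigma(v^j-z^j)$\\
$x^{j+1}=(1-\gamma)x^j+\gamma z^j$, \ $y^{j+1}=\gamma x^j+(1-\gamma)z^j$
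}
$\bar v=\frac1N\sum_{j<N}v^j$, \ $\tilde u=\frac14u^n+\frac34\bar v$\\
$u^{n+1}=\tilde u$ if $F(\tilde u)\le F(u^n)$, and $u^{n+1}=u^n$ otherwise
}
\caption{Primal--dual HPGCG for problem \eqref{eq:problem}.}\label{alg}
\end{algorithm}

Rates are stated in the \emph{total} number $k$ of inner iterations, each of which takes one gradient and one subproblem \eqref{eq:sub}. The output after $k$ of them is
\[
\hat u^k:=u^n,\qquad\text{where } 2^n\le k+1<2^{n+1}.
\]

\subsection{Convergence analysis in Hilbert spaces}

Fix a stage $n$. All $x^j,y^j,z^j$ lie in $B_n$. We write $\av$ for the mean over $j=0,\dots,N-1$ and set, for $w\in\Dom(g)$,
\[
d^j:=v^j-z^j,\qquad G_j(w):=g(w)-g(v^j)+\langle q^j,w-v^j\rangle,\qquad V_j(w):=\tfrac1{2\tau}\big(\|x^j-w\|^2+\|y^j-w\|^2\big).
\]
By \eqref{eq:opt}, $G_j\ge0$. We call $w^0,\dots,w^N\in B_n\cap\Dom(g)$ a \emph{comparison sequence} if $V_{j+1}(w^{j+1})\le V_{j+1}(w^j)$ for all $j<N$. Constant sequences are the simplest example.

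\begin{lemma}\label{lem:energy}
For every comparison sequence, every $s\in H$ and every $m\le N$,
\begin{multline}\label{eq:energy}
\sum_{j<m}\Big[f(z^j)+g(v^j)+\langle s,d^j\rangle-F(w^j)+\tfrac12\|d^j\|_P^2+\tfrac{\gamma}{2\tau}\|x^j-z^j\|^2+G_j(w^j)\Big]+\tfrac1{2\sigma}\|s^m-s\|^2\\
\le\tfrac1{2\sigma}\|s^0-s\|^2+V_0(w^0)+\tfrac\sigma2\sum_{j<m}\|d^j\|^2.
\end{multline}
\end{lemma}
\begin{proof}
Fix $j$ and drop it from the notation. Convexity and smoothness of $f$, followed by the variational inequality of the projection, give
\begin{align*}
f(z)-f(w)&\le\langle\nabla f(y),z-w\rangle+\tfrac L2\|z-y\|^2\\
&\le\langle q,z-w\rangle+\tfrac1{2\tau}\big(\|y-w\|^2-\|z-w\|^2\big)-\tfrac{\|P\|}2\|z-y\|^2.
\end{align*}
We add the identity $g(v)-g(w)+G_j(w)=\langle q,w-v\rangle$. The two terms containing $q$ sum to
\[
-\langle q,d\rangle=-\langle s^j,d\rangle-\|d\|_P^2-\langle z-y,d\rangle_P\le-\langle s^j,d\rangle-\tfrac12\|d\|_P^2+\tfrac{\|P\|}2\|z-y\|^2.
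\]
Moreover,
\[
\|x^{j+1}-w\|^2+\|y^{j+1}-w\|^2=\|x-w\|^2+\|z-w\|^2-2\gamma(1-\gamma)\|x-z\|^2.
\]
As $\gamma\le\frac12$, we obtain
\[
f(z)+g(v)+\langle s^j,d\rangle-F(w)+\tfrac12\|d\|_P^2+\tfrac\gamma{2\tau}\|x-z\|^2+G_j(w)\le V_j(w^j)-V_{j+1}(w^{j+1}).
\]
It remains to insert $\langle s^j-s,d^j\rangle=\frac1{2\sigma}(\|s^{j+1}-s\|^2-\|s^j-s\|^2)-\frac\sigma2\|d^j\|^2$ and to sum over $j<m$.
\end{proof}

\begin{lemma}\label{lem:stage}
For every comparison sequence,
\begin{equation}\label{eq:stage}
r(u^{n+1})\le\tfrac14r(u^n)+\tfrac34\av r(w^j)+\tfrac3{4N}\big(V_0(w^0)+\Delta_n\big),\qquad \Delta_n:=\sum_{j<N}\big(\tfrac\sigma2\|d^j\|^2-G_j(w^j)\big).
\end{equation}
\end{lemma}
\begin{proof}
Take $m=N$ and $s=\nabla f(\bar v)$ in \eqref{eq:energy}. By convexity, $f(z^j)+\langle s,d^j\rangle\ge f(\bar v)+\langle s,v^j-\bar v\rangle$ and $\av g(v^j)\ge g(\bar v)$. Dividing by $N$ and using $\sigma N=4L$, we get
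\[
r(\bar v)\le\av r(w^j)+\tfrac1{8L}\|\nabla f(u^n)-\nabla f(\bar v)\|^2+\tfrac1N\big(V_0(w^0)+\Delta_n\big).
\]
Next, apply \eqref{eq:coco} with $a=\tilde u$ and $b\in\{u^n,\bar v\}$, and combine the two inequalities with weights $\frac14$ and $\frac34$. Since $g$ is convex and $\frac14\|h\|^2+\frac34\|h'\|^2\ge\frac3{16}\|h-h'\|^2$ for all $h,h'\in H$, this yields
\[
r(\tilde u)\le\tfrac14r(u^n)+\tfrac34r(\bar v)-\tfrac3{32L}\|\nabla f(u^n)-\nabla f(\bar v)\|^2.
\]
The gradient terms cancel when we combine the two estimates, and $r(u^{n+1})\le r(\tilde u)$.
\end{proof}

\begin{lemma}\label{lem:bounded}
There are a ball $B$ and a constant $D>0$ such that, for all large $n$, we have $B_n=B$ and $\|d^j\|\le D$ for all $j<N$.
\end{lemma}
\begin{proof}
Since $F(u^n)\le F(u^0)$, the sequence $\{u^n\}_n$ is bounded. The radii of the balls $B_n$ are thus bounded, non-decreasing integers, and $B_n$ eventually equals a ball $B$ containing all the previous ones. Also, $\nabla f(u^n)$ is bounded and $g(u^n)$ is bounded from above. By convexity of $f$,
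\[
f(z^j)+g(v^j)+\langle s^0,d^j\rangle-F(u^n)+\tfrac12\|d^j\|_P^2\ge\Big[\langle s^0,v^j\rangle+g(v^j)+\tfrac12\|v^j-z^j\|_P^2\Big]-\langle s^0,u^n\rangle-g(u^n).
\]
The bracket is at least the optimal value of \eqref{eq:sub} for the bounded data $(s^0,z^j)$. Hence the right-hand side is at least $-A$, with $A\ge0$ independent of $n$ and $j$. Now \eqref{eq:energy} with $w^j\equiv u^n$ and $s=s^0$ gives
\begin{equation}\label{eq:sbound}
\|s^m-s^0\|^2\le8LA+\sigma^2\sum_{j<m}\|d^j\|^2.
\end{equation}
Choose $D>0$ such that $\|v-z\|\le D$ whenever $y,z\in B$, $v\in\mathcal S(s,y)$, and $\|s-\nabla f(u^i)\|^2\le8LA+1$ for some $i$. Let $N\ge16L^2D^2$, so that $\sigma^2ND^2\le1$. If $\|d^j\|\le D$ for all $j<m$, then \eqref{eq:sbound} and the choice of $D$ imply $\|d^m\|\le D$. The claim follows by induction.
\end{proof}

\begin{thm}\label{thm:O}
Let $\{\hat u^k\}_k$ be the outputs of Algorithm \ref{alg}. Then $\{r(\hat u^k)\}_k$ is non-increasing and $r(\hat u^k)=O(k^{-1})$.
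\end{thm}
\begin{proof}
Monotonicity holds by construction. By Lemma \ref{lem:bounded}, $V_0(w^0)+\Delta_n$ is bounded from above, uniformly over large $n$ and all comparison sequences. Take a minimizer $u^*$ and $\lambda\in(0,1]$ with $\lambda\|u^n-u^*\|\le1$ for all $n$. The point $u^n+\lambda(u^*-u^n)$ lies in $B_n$, and using it in \eqref{eq:stage} gives
\[
r(u^{n+1})\le(1-\tfrac34\lambda)\,r(u^n)+O(2^{-n}).
\]
Thus $r(u^n)\to0$, and the weak cluster points of $\{u^n\}_n$ belong to
\[
X:=B\cap\arg\min F.
\]
In particular, $X\ne\emptyset$. For large $n$ and any comparison sequence in $X$, \eqref{eq:stage} reads
\begin{equation}\label{eq:rec}
2^{n+1}r(u^{n+1})\le\tfrac12\,2^nr(u^n)+\tfrac32\big(V_0(w^0)+\Delta_n\big).
\end{equation}
Hence $\{2^nr(u^n)\}_n$ is bounded, which is the claim.
\end{proof}

\begin{remark}
In infinite dimension, Theorem \ref{thm:O} cannot be improved, by the usual sparsity argument \cite{Jaggi,Lan}. Let $H=\ell^2$, $P=0$, $f=\frac12\|\cdot\|^2$, and let $g$ be the indicator function of $\{u\ge0:\sum_iu_i\le1\}$. Start from a canonical basis vector. All $s^j$ are then finitely supported, and each $v^j$ can be taken to be a basis vector. So $\hat u^k$ is a convex combination of at most $k+1$ basis vectors, and $r(\hat u^k)\ge1/(2k+2)$. For $P=0$, a lower bound of order $k^{-1}$ on a single instance holds in fact for every deterministic method that accesses $g$ through \eqref{eq:sub} \cite[Theorem 7.5]{Pok2}.
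\end{remark}

\subsection{Convergence analysis in finite dimension}

In this subsection, $\dim H<\infty$ and $n$ is large. Limits are taken as $n\to\infty$, and $C$ denotes constants independent of $n$ and $j$. The set $X$ is compact and convex, and $\dist(u^n,X)\to0$. We use the comparison sequence
\[
w^j:=\Proj_X\big(\tfrac12(x^j+y^j)\big)=\arg\min_{w\in X}V_j(w),
\]
for which $V_0(w^0)=\dist(u^n,X)^2/\tau\to0$. In view of \eqref{eq:rec}, we have to show that $\limsup\Delta_n\le0$. The vectors $d^j$ need not become small, so the terms $G_j(w^j)$ must compensate for them.

Fix $u^*$ in the relative interior of $X$, let $s^*:=\nabla f(u^*)$, and put
\[
\tilde f(u):=f(u)-f(u^*)-\langle s^*,u-u^*\rangle,\qquad\tilde g(u):=g(u)-g(u^*)+\langle s^*,u-u^*\rangle.
\]
These functions are convex and non-negative, and $\tilde f+\tilde g=r$. By \eqref{eq:coco} and Theorem \ref{thm:O}, $\|s^0-s^*\|^2\le2Lr(u^n)\le C/N$. Therefore the right-hand side of \eqref{eq:energy}, for $s=s^*$ and the constant sequence $u^*$, is bounded. It follows that
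\begin{equation}\label{eq:apriori}
\sum_{j<N}\Big[\tilde f(z^j)+\tilde g(v^j)+\|d^j\|_P^2+\gamma\|x^j-z^j\|^2+G_j(u^*)\Big]\le C,\qquad\max_{j\le N}\|s^j-s^*\|\le CN^{-1/2}.
\end{equation}
Furthermore, for every $\varepsilon>0$ there is $C_\varepsilon$ such that
\begin{equation}\label{eq:compact}
\dist(z,X)\le\varepsilon+C_\varepsilon\big(\tilde f(z)+\tilde g(v)+\|v-z\|\big),\qquad z\in B,\ v\in H.
\end{equation}
Otherwise, the term in parentheses would tend to zero along a sequence with $\dist(z,X)>\varepsilon$. By lower semicontinuity, a cluster point would then be a minimizer in $B\setminus X$, which is impossible.

\begin{lemma}\label{lem:z}
We have $\av\|z^j-w^j\|\to0$.
\end{lemma}
\begin{proof}
Let $b_j:=\|x^j-z^j\|$. By \eqref{eq:apriori} and Cauchy--Schwarz, $\av b_j\le C(\gamma N)^{-1/2}\to0$. Let $m:=\lfloor N^{2/3}\rfloor$. For $j\le N-m$, denote by $\hat v^j,\hat z^j,\hat b_j$ the means of $v^i,z^i,b_i$ over the window $j\le i<j+m$. By \eqref{eq:apriori},
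\[
\|\hat v^j-\hat z^j\|=\frac{\|s^{j+m}-s^j\|}{\sigma m}\le CN^{-1/6}.
\]
Since $\|x^{i+1}-x^i\|=\gamma b_i$ and $\gamma m\le1$, we have $\|x^i-x^j\|\le\hat b_j$ throughout the window. Hence $\|\hat z^j-z^j\|\le2\hat b_j+b_j$. Each index lies in at most $m$ windows, so $\sum_j\hat b_j\le\sum_jb_j$ and, by convexity, $\sum_j\tilde g(\hat v^j)\le\sum_j\tilde g(v^j)$. Altogether,
\[
\frac1N\sum_{j\le N-m}\big(\tilde f(z^j)+\tilde g(\hat v^j)+\|\hat v^j-z^j\|\big)\to0.
\]
There are only $o(N)$ other indices, and $z^j\in B$. Thus \eqref{eq:compact} gives $\av\dist(z^j,X)\to0$. Finally, $\|x^j-y^j\|\le b_{j-1}$ with $b_{-1}:=0$. As $\Proj_X$ is nonexpansive, $\|z^j-w^j\|\le\dist(z^j,X)+b_j+b_{j-1}$.
\end{proof}

We next locate the points $v^j$. We need three facts on a closed convex set $Z$ in finite dimension \cite[Theorems 18.1, 18.2 and Corollary 18.1.1]{Rock}. Its faces are closed. Each of its points lies in the relative interior of exactly one face. A convex subset of $Z$ whose relative interior meets a face is contained in that face.

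Let $Z:=\{\tilde g=0\}$, which contains $X$, and let $K$ be the face of $Z$ having $u^*$ in its relative interior. By the choice of $u^*$, we have $X\subset K$.

\begin{lemma}\label{lem:v}
We have $\av\dist(v^j,K)\to0$.
\end{lemma}
\begin{proof}
Let $\mu_n$ be the empirical probability measure of $v^0,\dots,v^{N-1}$. By Lemma \ref{lem:bounded}, these measures are supported in a common compact set. It therefore suffices to show that the limit $\mu$ of any weakly convergent subsequence is supported in $K$.

By \eqref{eq:apriori} and lower semicontinuity, $\int\tilde g\,d\mu=0$. So the convex hull $Y$ of the support of $\mu$ is contained in $Z$. With $\bar z:=\av z^j$, \eqref{eq:apriori} also gives $\tilde f(\bar z)+\tilde g(\bar v)\to0$ and $\|\bar v-\bar z\|=\|s^N-s^0\|/(4L)\to0$. By \eqref{eq:compact}, the barycenter of $\mu$ belongs to $X\subset K$. It also lies in the relative interior of $Y$. If not, some affine function would be non-negative and not identically zero on the support of $\mu$, and yet have integral zero. Hence $Y\subset K$.
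\end{proof}

\begin{lemma}\label{lem:delta}
We have $\limsup\Delta_n\le0$.
\end{lemma}
\begin{proof}
Let $E$ be the linear span of $K-K$ and let $\Pi$ be the orthogonal projection onto $E\cap\ker P$. Define
\[
p^j:=\sigma^{-1}\Proj_E(q^j-s^*),\qquad a^j:=\sigma^{-1}\Pi(s^j-s^*),\qquad c^j:=\Pi d^j,\qquad e^j:=\Proj_K(v^j)-w^j\in E.
\]
Then $a^{j+1}=a^j+c^j$ and $\|c^j\|\le D$. Since $\Pi P=0$, we also have $a^j=\Pi p^j$ for $j<N$.

\emph{Step 1: the vectors $c^j,d^j,e^j$ agree on average.} Lemmas \ref{lem:z} and \ref{lem:v} give $\av\|d^j-e^j\|\to0$, and \eqref{eq:apriori} gives $\av\|d^j\|_P\to0$. On the orthogonal complement of $E\cap\ker P$ in $E$, the seminorm $\|\cdot\|_P$ is a norm. Thus $\|e-\Pi e\|\le C\|e\|_P$ for $e\in E$, and
\[
\delta_j:=\|e^j-c^j\|\le C\big(\|d^j\|_P+\|d^j-e^j\|\big).
\]
Hence $\av\delta_j\to0$ and $\av\|d^j-c^j\|\to0$. Put $\Gamma_j:=G_j(w^j)/\sigma\ge0$. As $0\le\|d^j\|^2-\|c^j\|^2\le D\|d^j-c^j\|$, we get
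\begin{equation}\label{eq:delta}
\Delta_n=4L\av\big(\tfrac12\|c^j\|^2-\Gamma_j\big)+o(1).
\end{equation}

\emph{Step 2: lower bounds for $G_j$.} Since $\tilde g=0$ on $K$, all $w,w'\in K$ satisfy
\[
G_j(w)\ge G_j(w)-G_j(w')=\sigma\langle p^j,w-w'\rangle.
\]
The face $K$ contains a ball of $u^*+E$ around $u^*$, of some radius $\rho>0$. Thus $G_j(u^*)\ge\sigma\rho\|p^j\|$, and \eqref{eq:apriori} yields $\av\|p^j\|\le C$. Taking instead $w=w^j$ and $w'=\Proj_K(v^j)$, we find
\begin{equation}\label{eq:gamma}
\Gamma_j\ge-\langle p^j,e^j\rangle\ge-\langle a^j,c^j\rangle-\delta_j\|p^j\|.
\end{equation}

\emph{Step 3: telescoping.} Fix $M\ge2D$. Let $\chi$ be the Huber function, equal to $\frac12\|a\|^2$ for $\|a\|\le M$ and to $M\|a\|-\frac12M^2$ otherwise. It is convex and $M$-Lipschitz, and $\nabla\chi(a^j)=\lambda_ja^j$ with $\lambda_j\in(0,1]$. We claim that
\begin{equation}\label{eq:huber}
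\tfrac12\|c^j\|^2\le\chi(a^{j+1})-\chi(a^j)-\lambda_j\langle a^j,c^j\rangle+\tfrac{D^2}M\|p^j\|.
\end{equation}
If $\|a^j\|\le M/2$, then $\|a^{j+1}\|\le M$ and the first three terms on the right add up to $\frac12\|c^j\|^2$. Otherwise, their sum is non-negative by convexity, and the last term is at least $D^2/2$ because $\|p^j\|\ge\|a^j\|$. This proves \eqref{eq:huber}.

From $\Gamma_j\ge0$, $\|\lambda_ja^j\|\le M$ and \eqref{eq:gamma}, we obtain
\[
-\lambda_j\langle a^j,c^j\rangle-\Gamma_j\le\min\{MD,\ \delta_j\|p^j\|\}\le\tfrac1M\|p^j\|+M^2D\,\delta_j,
\]
where the last step distinguishes the cases $\delta_j\le1/M$ and $\delta_j>1/M$. We add this to \eqref{eq:huber} and average. As $\chi\ge0$,
\[
\av\big(\tfrac12\|c^j\|^2-\Gamma_j\big)\le\frac{\chi(a^N)}N+\frac{D^2+1}M\av\|p^j\|+M^2D\av\delta_j.
\]
Here $\chi(a^N)/N\le M\|s^N-s^*\|/(4L)\to0$. By \eqref{eq:delta}, $\limsup\Delta_n\le C/M$ with $C$ independent of $M$. Letting $M\to\infty$ concludes the proof.
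\end{proof}

\begin{thm}\label{thm:o}
If $H$ is finite-dimensional, then the outputs of Algorithm \ref{alg} satisfy $r(\hat u^k)=o(k^{-1})$.
\end{thm}
\begin{proof}
The number $\Lambda:=\limsup2^nr(u^n)$ is finite by Theorem \ref{thm:O}. From \eqref{eq:rec}, $V_0(w^0)\to0$ and Lemma \ref{lem:delta}, we get $\Lambda\le\Lambda/2$. Hence $\Lambda=0$.
\end{proof}

\begin{remark}
Like \cite[Theorem 1]{BCH}, Theorem \ref{thm:o} concerns each fixed problem and gives no uniform modulus. For HPGCG, the sequence $\{P^{1/2}u^k\}_k$ also converges weakly \cite[Theorem 2]{BCH}. We do not claim this for Algorithm \ref{alg}.
\end{remark}

\section{SHARP RATES FOR THE ORIGINAL METHOD}\label{sec:sharp}

From now on, $\{u^k\}_k$ and $\{v^k\}_k$ are generated by \eqref{eq:hpgcg} from $u^0\in\Dom(g)$. The step-size rule of \cite{BCH} is the case $\varepsilon_k=0$ of
\begin{equation}\label{eq:rule}
\theta_k=\min\Big\{1,\frac{\xi_k+\varepsilon_k}{2D_f(u^k,v^k)}\Big\},\qquad\xi_k:=\langle\nabla f(u^k),u^k-v^k\rangle+g(u^k)-g(v^k),
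\end{equation}
with $\theta_k=1$ if the denominator vanishes. Here $D_f$ is any function that is bounded on bounded sets and satisfies, for $\theta\in[0,1]$,
\[
D_f(u,v)\ge f(v)-f(u)-\langle\nabla f(u),v-u\rangle,\qquad D_f(u,u+\theta(v-u))\le\theta^2D_f(u,v).
\]

\subsection{Lower bounds}

We call $\varphi:\mathbb R\to[0,\frac14]$ a \emph{profile} if it is non-decreasing, $\frac14$-Lipschitz, and positive exactly on $(0,\infty)$. Let $\psi(t):=\int_0^t\varphi$ and consider, on $H=\mathbb R^2$,
\begin{equation}\label{eq:example}
f(x,t)=\tfrac12x^2+\psi(t),\qquad g=\mathbb I_{\{t\ge0,\ |x|\le1+t\}},\qquad\|(x,t)\|_P^2=t^2,\qquad u^0=(\varphi(1)^2,1),
\end{equation}
where $\mathbb I$ denotes the indicator function. The standing assumptions hold with $L=1$, and the origin is the unique minimizer. The variable $x$ zigzags, as in the classical example \cite{CC}. Here the zigzag also slows down the proximal variable $t$.

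Let $u=(x,t)$ be feasible and $p:=\varphi(t)\le t/4$. Minimizing first in the first coordinate, we find that $\mathcal S(\nabla f(u),u)$ contains
\[
v=\big(-\sgn(x)(1+\tilde t),\ \tilde t\,\big),\qquad\tilde t:=t+|x|-p.
\]
This is the only solution if $x\ne0$. Since \cite{BCH} allows any minimizer, we use the same formula at $x=0$, with $\sgn(0):=1$. A step of size $\theta$ leads to
\begin{equation}\label{eq:dyn}
|x^+|=\big||x|-\theta\ell\big|,\qquad t^+=t+\theta(|x|-p),\qquad\text{where }\ell:=1+t+2|x|-p.
\end{equation}
Note that $\max\{1,\frac12(1+t)\}\le\ell\le3(1+t)$.

\begin{lemma}\label{lem:slow}
For problem \eqref{eq:example}, write $u^k=(x_k,t_k)$ and $W_k:=t_k+\frac12t_k^2+\frac16x_k^2$.
\begin{enumerate}
\item If the step-sizes are given by \eqref{eq:rule} with $\varepsilon_k=0$ and any $D_f$, or by exact line search, then $t_{k+1}\ge t_k-3\varphi(t_k)^3$.
\item For arbitrary step-sizes in $[0,1]$, we have $W_{k+1}\ge W_k-6\varphi(W_k)^2$.
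\end{enumerate}
\end{lemma}
\begin{proof}
We have $\xi=|x|\ell+p(p-|x|)$. Both rules in 1) satisfy $\theta\ell^2\le\xi$. For \eqref{eq:rule}, this follows from $D_f(u,v)\ge\frac12\ell^2$. For line search, it holds because the derivative of $\theta\mapsto f(u+\theta(v-u))$ is at least $-\xi+\theta\ell^2$. Consequently, $\theta\le\theta\ell\le|x|+p^2$.

We show that the inequality $|x|\le2p^2$, which holds at $u^0$, is preserved. Since $t^+\ge t-\theta p$, we have $\varphi(t^+)\ge(1-\theta/4)p$. By \eqref{eq:dyn},
\[
|x^+|\le\max\{2p^2-\theta,\ p^2\}\le(2-\theta)p^2\le2\varphi(t^+)^2.
\]
So $\theta\le3p^2$ at every iteration, and $t^+\ge t-3p^3$. This proves 1).

For 2), we use \eqref{eq:dyn} and the bounds on $\ell$ to get
\[
W^+-W\ge(1+t)\theta(|x|-p)-\tfrac13\theta|x|\ell+\tfrac16\theta^2\ell^2\ge-2p\,\theta\ell+\tfrac16(\theta\ell)^2\ge-6p^2.
\]
As $t\le W$, we have $p\le\varphi(W)$, and 2) follows.
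\end{proof}

\begin{thm}\label{thm:lower}
Let $m=3$ for the step-sizes in part 1) of Lemma \ref{lem:slow}, and $m=2$ for arbitrary step-sizes in $[0,1]$. The following holds for problem \eqref{eq:example}, with profiles that do not otherwise depend on the step-sizes.
\begin{enumerate}
\item For every $\nu\ge1$, there are a profile and $c>0$ such that
\[
\min_{j\le k}r(u^j)\ge c\,k^{-\frac{\nu+1}{m\nu-1}}\qquad\text{for all }k\ge1.
\]
\item For every sequence of positive numbers $\omega_k\to0$, there is a profile such that
\[
\min_{j\le k}r(u^j)\ge\omega_k\,k^{-1/m}\qquad\text{for infinitely many }k.
\]
\end{enumerate}
\end{thm}
\begin{proof}
The map $T(e):=e-6\varphi(e)^m$ is non-decreasing, because $6\varphi^m$ has Lipschitz constant at most $6m4^{-m}\le1$. Let $e_j:=t_j$ if $m=3$ and $e_j:=W_j$ if $m=2$. Then $e_0\ge1$, and $e_{j+1}\ge T(e_j)$ by Lemma \ref{lem:slow}. For every $a\in(0,1]$, it follows that
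\[
W_j\ge e_j\ge T^j(a)\ge a-6j\varphi(a)^m.
\]
If $W_j\ge a/2$, then either $t_j\ge a/4$, or $\frac12x_j^2\ge3(\frac a2-\frac{9a}{32})\ge\frac a{16}\ge\psi(a/4)$. In both cases, $r(u^j)\ge\psi(a/4)$. We have shown that
\begin{equation}\label{eq:implication}
12k\varphi(a)^m\le a\quad\Longrightarrow\quad\min_{j\le k}r(u^j)\ge\psi(a/4).
\end{equation}

For 1), take $\varphi(t)=\frac1{4\nu}\min\{t,1\}^\nu$ for $t\ge0$, and $a=k^{-1/(m\nu-1)}$. Then $12k\varphi(a)^m=12(4\nu)^{-m}a\le a$, and $\psi(a/4)$ is a fixed positive multiple of $a^{\nu+1}$.

For 2), let $a_i:=16^{-i}$ for $i\ge0$. Choose positive integers $k_0<k_1<\dots$ so large that
\[
\eta_i:=\Big(\frac{a_i}{12k_i}\Big)^{1/m}\le\frac{a_i}{64},\qquad\omega_{k_i}\le\frac{a_i}8\Big(\frac{a_i}{12}\Big)^{1/m}.
\]
The numbers $\eta_i$ decrease to zero. Let $\varphi$ be $0$ on $(-\infty,0]$, $\eta_i$ on $[a_i/8,a_i]$ and $\eta_0$ on $[1,\infty)$, and let it be affine on each gap $[a_i/16,a_i/8]$. The slopes are at most $16\eta_i/a_i\le\frac14$, so $\varphi$ is a profile. Now \eqref{eq:implication} applies with $a=a_i$ and $k=k_i$, and $\psi(a_i/4)\ge\eta_ia_i/8\ge\omega_{k_i}k_i^{-1/m}$.
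\end{proof}

\begin{remark}
For $\nu=3$, the error of HPGCG is at least $ck^{-1/2}$, and no step-sizes bring it below $ck^{-4/5}$. This disproves the conjecture in \cite[Remark 1]{BCH}. Part 2) shows that the rate $o(k^{-1/3})$ of HPGCG cannot be replaced by any fixed faster one.

For the rule of \cite{BCH} with the standard choice $D_f(u,v)=\frac12\|u-v\|^2$, our convention at $x=0$ is never used. Indeed, if $0<|x|\le2p^2$, then $b:=|x|-p<0$ and $|x|-\theta\ell=b(|x|b+p\ell)/(\ell^2+b^2)<0$, so that $x^+\ne0$.
\end{remark}

\subsection{Longer steps}

The bound for arbitrary step-sizes is sharp too. It is attained by a positive $\varepsilon_k$ in \eqref{eq:rule}, at the price of monotonicity. The two choices below mimic the diminishing and the Polyak step-sizes of subgradient methods \cite{Polyak}. The second one requires the value $\min F$.

\begin{thm}\label{thm:steps}
Under the standing assumptions, let $\{u^k\}_k$ be generated by \eqref{eq:hpgcg} and \eqref{eq:rule}. Then $\min_{j\le k}r(u^j)$ is $O(k^{-1/2})$ for $\varepsilon_k=(k+1)^{-1/2}$, and $o(k^{-1/2})$ for $\varepsilon_k=\frac12r(u^k)$.
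\end{thm}
\begin{proof}
Write $r_k:=r(u^k)$ and fix a minimizer $u^*$. As in \cite[Lemmas 1 and 2]{BCH}, condition \eqref{eq:opt}, convexity and the properties of $D_f$ give, for all $w\in\Dom(g)$,
\begin{gather}
\xi_k\ge F(u^k)-F(w)+\langle u^k-v^k,w-v^k\rangle_P,\label{eq:xi}\\
r_{k+1}\le r_k-\theta_k\xi_k+\theta_k^2D_f(u^k,v^k)\le r_k-\tfrac{\theta_k}2(\xi_k-\varepsilon_k).\label{eq:desc}
\end{gather}
Taking $w=u^k$ shows that $\xi_k\ge0$. Taking $w=u^*$ and using $\theta_k\le1$, we get
\[
\tfrac12\|u^{k+1}-u^*\|_P^2-\tfrac12\|u^k-u^*\|_P^2\le\theta_k\langle u^k-v^k,u^*-v^k\rangle_P\le\theta_k(\xi_k-r_k).
\]
Hence $\Phi_k:=2r_k+\frac12\|u^k-u^*\|_P^2$ satisfies
\begin{equation}\label{eq:phi}
\Phi_{k+1}\le\Phi_k-\theta_k(r_k-\varepsilon_k).
\end{equation}

We claim that $\{r_k\}_k$ is bounded. For the second choice of $\varepsilon_k$, this follows from \eqref{eq:phi}. For the first, let $\{r\le1\}$ be contained in the ball of radius $R$ around $u^*$. If $r_k\ge1$, convexity gives $\|u^k-u^*\|\le Rr_k$. Use \eqref{eq:xi} with $w=u^k+\frac\kappa{r_k}(u^*-u^k)$, for a small fixed $\kappa\in(0,1]$. The last term in \eqref{eq:xi} is at least $-\frac14\|w-u^k\|_P^2$, so
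\[
\xi_k\ge\kappa-\tfrac14\|P\|R^2\kappa^2\ge\kappa/2.
\]
For large $k$, \eqref{eq:desc} thus gives $r_{k+1}\le r_k$ if $r_k\ge1$, and $r_{k+1}\le\frac32$ otherwise. This proves the claim.

It follows that $u^k$, $v^k$, $D_f(u^k,v^k)$ and $\varepsilon_k$ are bounded, so $\theta_k\ge c\,\varepsilon_k$ for some $c>0$. For the first choice, summing \eqref{eq:phi} from $k$ to $2k$ yields
\[
\min_{j\le2k}r_j\le\varepsilon_k+\frac{\Phi_k}{c\,(k+1)\varepsilon_{2k}}=O(k^{-1/2}).
\]
For the second, \eqref{eq:phi} gives $\sum_kr_k^2<\infty$, and so $k\min_{j\le2k}r_j^2\le\sum_{j\ge k}r_j^2\to0$.
\end{proof}

\section{TV PARAMETER LEARNING}\label{sec:tv}

We finally check that Algorithm \ref{alg} is explicit for the learning problem of \cite[Section III]{BCH}. The data are clean images $u_i^\dagger$ and noisy images $\zeta_i$, for $i=1,\dots,I$. Let $\bar\zeta_i$ be $\zeta_i$ with an entry $1$ appended. For a symmetric matrix $A$, the predicted regularization parameter is $\alpha_i(A):=\bar\zeta_i^*A\bar\zeta_i$. The problem is
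\[
\min_{v_1,\dots,v_I,\,A}\ \frac1{2I}\sum_{i=1}^I\|\nabla\cdot v_i+\zeta_i\|^2+\frac1I\sum_{i=1}^I\alpha_i(A)\,\mathrm{TV}(u_i^\dagger)\qquad\text{s.t.}\quad A\succeq0,\quad\max_l\|(v_i)_l\|_2\le\alpha_i(A),
\]
where the $v_i$ are discrete vector fields and $l$ runs over the pixels. As in \cite{BCH}, let $f$ be the objective, let $g$ be the indicator function of the constraints, and let $\|(v,A)\|_P^2=\lambda\|A\|_F^2$ with $\lambda>0$.

On the feasible set, $\|v\|\le C\|A\|_F$. Hence $g+\frac12\|\cdot\|_P^2$ is strongly coercive. Assume that the vectors $\bar\zeta_i$ with $\mathrm{TV}(u_i^\dagger)>0$ span the whole space. Then the second sum dominates a positive multiple of the trace of $A$, and $F$ is coercive.

Consider \eqref{eq:sub} with a linear term $(s_1,\dots,s_I,S)$ and a center whose matrix component is $Y$. Minimizing first in the vector fields, as in \cite{BCH}, gives the solution
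\[
A=\Proj_+\Big(Y-\frac1\lambda S+\frac1\lambda\sum_{i=1}^I\sum_l\|(s_i)_l\|_2\ \bar\zeta_i\bar\zeta_i^*\Big),\qquad(v_i)_l=-\alpha_i(A)\frac{(s_i)_l}{\|(s_i)_l\|_2}.
\]
Here $\Proj_+$ is the projection onto the positive semidefinite cone, and $(v_i)_l=0$ if $(s_i)_l=0$. An inner iteration of Algorithm \ref{alg} thus needs one spectral decomposition, as does an iteration of HPGCG. By Theorem \ref{thm:o}, the guaranteed rate for this problem improves from $o(k^{-1/3})$ to $o(k^{-1})$. We have not compared the two methods numerically.

\end{document}
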